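# A SHORT PROOF OF ALMOST SELF-OPTIMALITY FOR DISCRETIZED MAXIMUM LIKELIHOOD CONTROL OF ERGODIC MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Pasik-Duncan, and Stettner introduced an adaptive control that maximizes the likelihood over a finite net of parameters and randomizes among finitely many almost optimal feedback controls. They treated three models: a Markov process with positive continuous transition densities on a compact space, a uniformly recurrent nondegenerate diffusion, and a process of the first kind that is observed exactly in one set and, outside it, through noise satisfying an identifiability condition. Their almost self-optimality theorem is proved here by one argument for all three, based on an inequality between ergodic costs and information. For fine nets and long intervals between updates, the pathwise cost exceeds the optimum of the given feedback class by at most $6\varepsilon$. In the first model the original exploration probability is used. In the other two it is divided by a ratio of mean cycle lengths, and examples show that the published bound is false without a correction.

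**Key words.** adaptive control, ergodic cost, maximum likelihood, Poisson equation, Kullback–Leibler information

**AMS subject classifications.** 93E35, 93C40, 60J05, 62M05

**1. Introduction.** A controller that does not know a parameter of its system can estimate it and act as if the estimate were correct. This may fail, because the control in use need not distinguish the true parameter from the others. Duncan, Pasik-Duncan, and Stettner [6] therefore use the control recommended by the estimate only with probability $1-\theta$, and otherwise explore with another member of a finite family. The estimate maximizes the likelihood over a finite net and is updated after every $N$ cycles of the process. Theorem 1 of [6] asserts, for the three models below, that if $\theta=\varepsilon/\|c\|$, where $c$ is the running cost, then the ergodic cost is almost surely within $6\varepsilon$ of the optimum.

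It is shown here that, for the same models, all sufficiently fine nets, and all sufficiently large $N$, the excess cost is at most
$$3\varepsilon+R\,\theta\operatorname{osc}c .$$
Here $\operatorname{osc}c=\sup c-\inf c$, and $R$ is the ratio of the largest to the smallest mean length of a cycle. In Model I, $R=1$, and the theorem of [6] follows with $4\varepsilon$ in place of $6\varepsilon$. In Models II and III the bound $6\varepsilon$ follows for $\theta=\varepsilon/(R\|c\|)$. This departs from the printed statement, and a departure is unavoidable: section 5 gives counterexamples to the printed statement in both models.

The proof rests on one fact. If a long block of cycles carries little information for separating two parameters, then the control used in the block has nearly the same ergodic cost under both. This fact produces the finite family of controls, determines $N$, and shows that every estimate that survives in the long run is harmless. The stationary information functionals of [6], the invariant measures of pairs of filters, and the assumptions (A1) and (A2) made there on the observation noise are not needed. No result of [6] or of its predecessors is used.

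The ingredients have a history. The models, the algorithm, and the use of the martingale law of large numbers for the likelihood are those of [6], which credits Agrawal [1] for combining information with randomization. Earlier uses of randomization are in [3, 4], and finite families of almost optimal controls appear in [5, 15]. The cycles of a diffusion are due to Khas'minskii [10]. The martingale associated with the Poisson equation was used in adaptive control by Mandl [12]. The perturbation argument in Proposition 2 goes back to Schweitzer [14]; see [2, Appendix D] for a recent martingale version for finite models. Passing from information to expected costs through the Hellinger distance is a standard device (see, e.g., [8]). The observation that zero information forces two filters to agree is taken from the proof of Proposition 6 of [6]. The later paper [7] treats a different algorithm and obtains almost optimality with probability near 1. The contribution here is the reduction of all three models to one inequality, together with the correction of $\theta$.

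In each model the unknown parameter $\alpha^0$ lies in a compact metric space $(\mathcal A,\rho)$, and the control $v_t$ takes values in a compact metric space $U$.

**Model I (discrete time, complete observations).** The state space $E$ is a compact metric space. The transition law is $p(x,y,v,\alpha)\varphi(dy)$, where $\varphi$ is a probability measure and $p$ is continuous and strictly positive. The cost $c\ge0$ is bounded and Borel. The class $\mathcal U$ consists of the feedbacks $v_i=u(X_i)$ with $u$ Borel. Put $S=E$ and $\tau=1$.

**Model II (diffusion).** The state is the weak solution in $\mathbb R^n$ of
$$dX_t=f(X_t)\,dt+h(X_t,\alpha,v_t)\,dt+\sigma(X_t)\,dW_t .$$
Here $f$ and the square matrix $\sigma$ are Lipschitz, $\sigma\sigma^*$ is uniformly positive definite, and $h$ is bounded and Borel. Either $h(x,\cdot,v)$ is continuous uniformly in $v$ and locally uniformly in $x$, or $h(x,\cdot,\cdot)$ is continuous for every $x$. The cost and the class $\mathcal U$ are as in Model I.

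Let $\Gamma_1,\Gamma_2$ be the spheres about $0$ of radii $0<r_1<r_2$. Put $S=\Gamma_1$, and let $\tau$ be the first time in $\Gamma_1$ after a visit to $\Gamma_2$. It is assumed that the hitting time of $\Gamma_1$ has finite mean for all $x,\alpha,u$, and that
$$\sup_{\alpha\in\mathcal A,\;u\in\mathcal U,\;x\in\Gamma_1}E_x^{\alpha,u}\tau^2<\infty. \tag{1}$$

**Model III (discrete time, partial observations).** The state space $E$ is a compact subset of $\mathbb R^n$. The transition density $p(x,y,v,\alpha)$ with respect to Lebesgue measure is continuous and strictly positive, and $c$ is continuous. Let $\Gamma_1\subset\Gamma\subset E$ be compact sets and write $\Gamma^c=E\setminus\Gamma$. Both $\Gamma_1$ and $\Gamma^c$ have positive measure, as the recurrence assumptions (12) and (13) of [6] imply. Put $S=\Gamma_1$, and let $\tau$ be the first time in $\Gamma_1$ after a visit to $\Gamma^c$ at a positive time.

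If $X_i\in\Gamma$, the observation is $Y_i=X_i$. Otherwise $Y_i$ has a Borel probability density $r(X_i,\cdot)$ on $\Gamma^c$. For $\nu$ in the space $\mathcal P(E)$ of probability measures with the weak topology, let $p(\nu,z,v,\alpha)=\int p(x,z,v,\alpha)\nu(dx)$ and
$$F(\nu,v,\alpha)(y)=1_\Gamma(y)\,p(\nu,y,v,\alpha)+1_{\Gamma^c}(y)\int_{\Gamma^c}r(z,y)\,p(\nu,z,v,\alpha)\,dz .$$
The filter $\Pi_i^\alpha$ starts at the initial law and is driven by the controls actually applied. If $Y_{i+1}\in\Gamma$, then $\Pi^\alpha_{i+1}=\delta_{Y_{i+1}}$. Otherwise $\Pi^\alpha_{i+1}$ has a density on $\Gamma^c$ proportional to $r(z,Y_{i+1})p(\Pi_i^\alpha,z,v_i,\alpha)$. The identifiability assumption (A5) of [6] is imposed:

**(A)** If $F(\nu_1,v,\alpha)=F(\nu_2,v,\beta)$ almost everywhere on $\Gamma^c$, then $p(\nu_1,\cdot,v,\alpha)=p(\nu_2,\cdot,v,\beta)$ almost everywhere on $\Gamma^c$.

A compact set $\tilde{\mathcal U}\subset C(\mathcal P(E),U)$ is given, and $\mathcal U=\tilde{\mathcal U}\times\mathcal A$. The control $u=(\psi,\gamma)$ is $v_i=\psi(\Pi_i^\gamma)$.

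In all three models, let $C(t)$ be the sum or integral of $c(X_s,v_s)$ over $0\le s<t$, and put
$$I=\limsup_{t\to\infty}\frac{C(t)}t,\qquad J(\alpha,u)=\limsup_{t\to\infty}\frac{E^{\alpha,u}C(t)}t .$$
As in [6], the optimal cost is $\lambda(\alpha)=\inf_{u\in\mathcal U}J(\alpha,u)$ in Models I and II, and $\lambda(\alpha)=\inf_{\psi\in\tilde{\mathcal U}}J(\alpha,(\psi,\alpha))$ in Model III.

**2. The ergodic cost in terms of cycles.** Let $0=\tau_0<\tau_1=\tau<\tau_2<\cdots$ be the successive repetitions of $\tau$. The path between two consecutive times is a *cycle*, and a pair $a=(\alpha,u)\in\mathcal A\times\mathcal U$ is a *system*. For $k\ge1$ the state $X_{\tau_k}$ is observed and lies in $S$, and in Model III all filters then equal $\delta_{X_{\tau_k}}$. Thus the law of the next cycle depends only on this state and on the system. The first cycle may start outside $S$, but it is almost surely finite and does not affect any limit below.

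Let $P^a(x,\cdot)$ be the law of $X_\tau$ starting from $x\in S$. In Models I and III, let $\underline p$ and $\overline p$ be the minimum and maximum of $p$.

PROPOSITION 1. *In each model there are positive finite constants $M_1,M_2,V,\kappa_0$ and probability measures $\nu^a$ such that, for all systems $a$ and all $x\in S$,*
$$M_2\le E_x^a\tau\le M_1,\qquad E_x^a\tau^2\le V,\qquad P^a(x,\cdot)\ge\kappa_0\nu^a .$$

*Proof. Model I.* Take $\nu^a=\varphi$ and $\kappa_0=\underline p$.

*Model II.* The upper bounds follow from (1). Itô's formula for $|X|^2$, stopped on $\Gamma_2$, gives $r_2^2-r_1^2\le K E_x^a\tau$ with $K$ independent of $a$ and $x$.

In the ball $|x|<r_2$ the generator has continuous, uniformly elliptic second order coefficients and a bounded Borel drift, with bounds independent of $a$. Two classical facts apply to such an operator.

- For continuous boundary data $g\ge0$, the Dirichlet problem has a solution in $W^{2,n}_{\rm loc}$, continuous up to the boundary [9, Corollary 9.18]. By the Itô–Krylov formula [11, section 2.10], it is the mean of $g$ at the exit point.
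- By the Krylov–Safonov Harnack inequality [9, Corollary 9.25], the infimum of a nonnegative solution over $|x|\le r_1$ is at least $\kappa_0$ times its supremum there. The constant $\kappa_0>0$ depends only on $n,r_1,r_2$ and the bounds on the coefficients.

For $n=1$ both facts follow from the scale function. Hence the exit law from any $x\in\Gamma_1$ dominates $\kappa_0$ times the exit law from a fixed $x_0\in\Gamma_1$. By the strong Markov property, $\nu^a=P^a(x_0,\cdot)$ has the required property.

*Model III.* Whatever the past, the next state falls in $\Gamma^c$ and in $\Gamma_1$ with probabilities at least $\underline p|\Gamma^c|$ and $\underline p|\Gamma_1|$, respectively. So $\tau\ge1$ has uniformly geometric tails. The law of $X_\tau$ is a mixture of transition laws conditioned on $\Gamma_1$, so its density on $\Gamma_1$ is at least $\underline p/(\overline p|\Gamma_1|)$. □

From now on $M_1$ and $M_2$ are the supremum and infimum of $E_x^a\tau$, and $R=M_1/M_2$. The only limit theorem needed is the following standard one.

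LEMMA 1. *If $(\mathcal F_j)$ is a filtration, $\xi_j$ is $\mathcal F_{j+1}$-measurable, and $\sup_jE\xi_j^2<\infty$, then almost surely*
$$\sum_{j=1}^k\big(\xi_j-E[\xi_j\mid\mathcal F_j]\big)=o(k),\qquad \xi_k=o(k).$$

*Proof.* The martingale $\sum_j(\xi_j-E[\xi_j\mid\mathcal F_j])/j$ is bounded in $L^2$, so Kronecker's lemma gives the first claim. The second follows from $E\sum_j\xi_j^2/j^2<\infty$. □

In particular, if controls from $\mathcal U$ are switched only at the times $\tau_k$, then almost surely
$$\tau_k\ge kM_2-o(k),\qquad \tau_{k+1}-\tau_k=o(k). \tag{2}$$
Since $c$ is bounded, the upper and lower limits of $C(t)/t$ can then be computed along $(\tau_{jN})_{j\ge1}$ for any fixed $N$.

The discrepancy between two systems over one cycle is measured by
$$\Delta(x;a,b)=|E_x^aC(\tau)-E_x^bC(\tau)|+|E_x^a\tau-E_x^b\tau|+\sup_{|g|\le1}|P^ag(x)-P^bg(x)| .$$

PROPOSITION 2. *The cost $J(a)$ does not depend on the initial law. There is a constant $B$ such that, for all systems $a,b$, all $x\in S$, and all $N\ge1$,*
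$$\big|E_x^a[C(\tau_N)-J(a)\tau_N]\big|\le B, \tag{3}$$
$$|J(a)-J(b)|\le\frac BN\Big(1+E_x^b\sum_{k<N}\Delta(X_{\tau_k};a,b)\Big). \tag{4}$$

*Proof.* By the minorization in Proposition 1 (Doeblin's condition), $P=P^a$ has an invariant probability $\pi$, and $\|P^kg-\pi g\|\le2(1-\kappa_0)^k\|g\|$ for bounded $g$. Choose the number $J$ so that $g(x)=E_x^a[C(\tau)-J\tau]$ satisfies $\pi g=0$. Then $|J|\le\|c\|$. The function $w=\sum_{k\ge0}P^kg$ solves $w=g+Pw$ and is bounded by $w_0=4\|c\|M_1/\kappa_0$. Therefore
$$G=C(\tau)-J\tau+w(X_\tau)-w(X_0)$$
has $E_x^aG=0$ for all $x\in S$.

Apply Lemma 1 to the values of $G$ on successive cycles. The terms in $w$ telescope, so $C(\tau_k)-J\tau_k=o(k)$. By (2), $C(t)/t\to J$ almost surely, and bounded convergence gives $J=J(a)$ for every initial law.

Under another system $b$,
$$|E_x^bG|=|E_x^bG-E_x^aG|\le(1+\|c\|+w_0)\,\Delta(x;a,b).$$
Summing over $N$ cycles gives
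$$\big|E_x^b[C(\tau_N)-J(a)\tau_N]\big|\le2w_0+(1+\|c\|+w_0)\,E_x^b\sum_{k<N}\Delta(X_{\tau_k};a,b).$$
The case $b=a$ is (3). Subtracting (3) for the system $b$ and using $E_x^b\tau_N\ge NM_2$ gives (4). □

**3. The information in a cycle.** The log-likelihoods of the observations in Models I, II, and III are, respectively,
$$L_t(\alpha)=\sum_{i<t}\ln p(X_i,X_{i+1},v_i,\alpha),$$
$$L_t(\alpha)=\int_0^th^*(\sigma\sigma^*)^{-1}(dX_s-f\,ds)-\frac12\int_0^t|\sigma^{-1}h|^2ds,\qquad h=h(X_s,\alpha,v_s),$$
$$L_t(\alpha)=\sum_{i<t}\ln F(\Pi_i^\alpha,v_i,\alpha)(Y_{i+1}).$$
Fix $x\in S$ and $u\in\mathcal U$. Since $\tau$ is finite under every parameter, the laws of the observed cycle under $(\beta,u)$ and $(\alpha,u)$ are equivalent. The density of the first with respect to the second is $e^Z$, where $Z=L_\tau(\beta)-L_\tau(\alpha)$. Define
$$d_u(x;\beta,\alpha)=E_x^{\beta,u}Z\ge0,$$
and let $\omega(\delta)$ be the supremum of $d_u(x;\beta,\alpha)$ over all $x,u$ and all $\alpha,\beta$ with $\rho(\alpha,\beta)\le\delta$.

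PROPOSITION 3. *In each model the following statements hold.*

i) *$E_x^{\beta,u}Z^2$ is bounded in $x,u,\alpha,\beta$, and $\omega(\delta)\to0$ as $\delta\to0$.*

ii) *For every $\eta>0$ there is a $K$ such that, for all $x,u,\alpha,\beta$,*
$$\Delta\big(x;(\alpha,u),(\beta,u)\big)\le\eta+K\,d_u(x;\beta,\alpha). \tag{5}$$
*In Model III, with $u=(\psi,\gamma)$, also*
$$\Delta\big(x;(\alpha,(\psi,\alpha)),(\beta,u)\big)\le\eta+K\big(d_u(x;\beta,\alpha)+\rho(\beta,\gamma)\big). \tag{6}$$

*Proof. Part* i) *for Model I.* The function $\ln p$ is bounded and uniformly continuous.

*Part* i) *for Model II.* Under $(\beta,u)$,
$$Z=\int_0^\tau\zeta_s^*\,dW_s+\frac12\int_0^\tau|\zeta_s|^2ds,\qquad \zeta_s=\sigma^{-1}(X_s)\big(h(X_s,\beta,v_s)-h(X_s,\alpha,v_s)\big). \tag{7}$$
As $\zeta$ is bounded, (1) bounds the second moment of $Z$.

There are bounded Borel functions $g_\delta$, decreasing pointwise to $0$ as $\delta\downarrow0$, such that $|\zeta_s|^2\le g_\delta(X_s)$ whenever $\rho(\alpha,\beta)\le\delta$. Indeed, take $\sup|\sigma^{-1}|^2$ times the supremum of $|h(x,\beta,v)-h(x,\alpha,v)|^2$ over $v$ and such pairs. Under the second continuity hypothesis this is a supremum over a countable dense set. Under the first, take the supremum also over the ball of radius $|x|$, which gives a monotone function of $|x|$.

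Let $\bar X$ be the diffusion with $h=0$. The Girsanov density of $X$ with respect to $\bar X$ on $[0,t]$ has second moment at most $e^{2Kt}$, with $K$ independent of $x,u,\beta$. From $(\tau-t)^+\le\tau^2/t$ and the Schwarz inequality,
$$2\omega(\delta)\le\frac{V\|g_\delta\|}{t}+e^{Kt}\sup_{x\in S}\Big(t\int_0^tE_x\,g_\delta(\bar X_s)^2\,ds\Big)^{1/2}.$$
A diffusion with Lipschitz coefficients and bounded $\sigma^{-1}$ is strong Feller: $E_xg(\bar X_s)$ is continuous in $x$ for $s>0$ and bounded Borel $g$ [13]. So the last integral is continuous in $x$. It decreases to $0$ as $\delta\downarrow0$, uniformly on $S$ by Dini's theorem. Let $\delta\to0$ and then $t\to\infty$.

*Part* ii) *for Models I and II.* Let $G$ be $C(\tau)$, $\tau$, or $g(X_\tau)$ with $|g|\le1$. It is a function of the observed cycle, and its second moment is bounded by a constant $V'$ under every system. Suppress $x$ and $u$, and write $d=d_u(x;\beta,\alpha)$. Then
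$$E^\beta G-E^\alpha G=E^\beta\big[G(1+e^{-Z/2})\cdot(1-e^{-Z/2})\big].$$
The first factor has second moment at most $2E^\beta G^2+2E^\alpha G^2\le4V'$. Since $E^\beta e^{-Z}=1$, the second has second moment $2E^\beta(1-e^{-Z/2})\le E^\beta Z=d$. Hence $\Delta\le6\sqrt{V'd}\le\eta+9V'd/\eta$.

*Part* i) *for Model III.* Put $\bar r=1$ on $\Gamma$ and $\bar r(y)=\int_{\Gamma^c}r(z,y)\,dz$ on $\Gamma^c$. Then $\bar r$ is integrable and $\underline p\,\bar r\le F\le\overline p\,\bar r$. Observations with $\bar r\in\{0,\infty\}$ have probability zero under every system and are discarded.

An observed cycle is a finite string $y=(y_1,\dots,y_\tau)$. Given $x$ and $u$, it determines the controls and all the filters. Under $(\alpha,u)$ its Lebesgue density is
$$Q(y)=\prod_{i<\tau}F(\Pi_i^\alpha,v_i,\alpha)(y_{i+1}).$$
Equivalently, $Q(y)$ is the integral of $\prod_{i<\tau}p(x_i,x_{i+1},v_i,\alpha)$ over the hidden states, against a nonnegative weight that does not involve $\alpha$. Hence
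$$|Z|\le\tau\sup_{x',z,v}\big|\ln p(x',z,v,\beta)-\ln p(x',z,v,\alpha)\big|,$$
which proves i).

*Part* ii) *for Model III.* Suppose that $A_1,A_2\ge0$ are continuous on a compact space and that $A_1=0$ wherever $A_2=0$. Then $A_1\le\eta+KA_2$ for some $K$, because $A_2$ is bounded away from zero on $\{A_1\ge\eta\}$. It therefore suffices to check continuity and the zero sets in (5) and (6), on the compact space of points $(x,\psi,\gamma,\alpha,\beta)$.

Since $\{\tau>i\}$ is determined by $y_1,\dots,y_i$,
$$E_x^{\alpha,u}C(\tau)=\int\hat C(y)Q(y)\,dy,\qquad \hat C(y)=\sum_{i<\tau}\int c(z,v_i)\,\Pi_i^\alpha(dz).$$
The map $(\nu,v,\alpha)\mapsto p(\nu,\cdot,v,\alpha)$ is continuous into $C(E)$. So, for a fixed observation, both $F$ and the filter update are continuous in $(\nu,v,\alpha)$. By induction along a fixed string, the controls, the filters, $Q$, $\hat C$, and $Z$ are continuous in $(x,\psi,\gamma,\alpha,\beta)$.

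On strings of length $k$ we have $Q\le\overline p^{\,k}\prod_i\bar r(y_i)$, while $\hat C$ and $Z$ are $O(k)$, so dominated convergence applies. The longer strings contribute uniformly little, since $E[\tau;\tau>k]\le V/k$. Thus $Q$ is continuous in $L^1$, and $EC(\tau)$, $E\tau$, and $d_u$ are continuous. As $X_\tau=y_\tau$, both sides of (5) and (6) are continuous.

Now let $d_u(x;\beta,\alpha)=0$. The observed cycle has the same law under $\alpha$ and $\beta$, so its successive conditional densities agree: almost surely on $\{\tau>i\}$,
$$F(\Pi_i^\alpha,v_i,\alpha)=F(\Pi_i^\beta,v_i,\beta)\quad\text{almost everywhere}.$$
By (A) and the update formula, $\Pi_{i+1}^\alpha=\Pi_{i+1}^\beta$. So the two systems have the same $Q$ and $\hat C$ almost everywhere, and the left side of (5) vanishes.

If also $\gamma=\beta$, then $v_i=\psi(\Pi_i^\beta)=\psi(\Pi_i^\alpha)$. By induction on $i$, the controls $u$ and $(\psi,\alpha)$ act identically along almost every string. So the left side of (6) vanishes too. □

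The information in a block of $N$ cycles is
$$D_N(x,u;\beta,\alpha)=E_x^{\beta,u}\sum_{k<N}d_u(X_{\tau_k};\beta,\alpha).$$
Given $\delta_0>0$, a control $(\psi,\gamma)$ of Model III is said to be *tuned to* $\beta$ if $\rho(\gamma,\beta)\le\delta_0$. In Models I and II every control counts as tuned to every parameter. The next proposition is the fact announced in the introduction.

PROPOSITION 4. *For $\varepsilon>0$ there are $\kappa>0$, $\delta_0>0$, and $N_0\ge3B/(\varepsilon M_2)$ with the following property. If $D_N(x,u;\beta,\alpha)\le\kappa N$ for some $x\in S$ and $N\ge N_0$, then*
$$|J(\alpha,u)-J(\beta,u)|\le\varepsilon/3. \tag{8}$$
*If in addition $u$ is tuned to $\beta$, then*
$$\lambda(\alpha)\le J(\beta,u)+\varepsilon/3. \tag{9}$$

*Proof.* Put $b=(\beta,u)$ and $a=(\alpha,u)$. Inserting (5) in (4) gives
$$|J(a)-J(b)|\le B\,(1/N_0+\eta+K\kappa+K\delta_0).$$
In Model III, if $u$ is tuned to $\beta$, then (6) gives the same bound for $a=(\alpha,(\psi,\alpha))$. Choose first $\eta$ and then $\kappa,\delta_0,N_0$ to make the right side at most $\varepsilon/3$. This proves (8). It also proves (9), because $\lambda(\alpha)\le J(a)$ for the first choice of $a$ in Models I and II and for the second in Model III. □

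**4. The adaptive control and its almost self-optimality.** Fix $\varepsilon>0$ and the constants of Proposition 4. The three models need no further separate analysis.

PROPOSITION 5. *There is a finite family $\mathcal U(\varepsilon)\subset\mathcal U$ that contains, for every $\alpha\in\mathcal A$, a control $u$ tuned to $\alpha$ with $J(\alpha,u)\le\lambda(\alpha)+\varepsilon$.*

*Proof.* Take $0<\delta\le\delta_0$ with $\omega(\delta)\le\kappa$. If $\rho(\alpha,\beta)\le\delta$, then Proposition 4 applies to every control, with $\alpha,\beta$ in either order. Taking an infimum in (9) gives $|\lambda(\alpha)-\lambda(\beta)|\le\varepsilon/3$.

For each $\beta$ in a finite $\delta$-net, choose $u_\beta$ with $J(\beta,u_\beta)\le\lambda(\beta)+\varepsilon/3$, of the form $(\psi,\beta)$ in Model III. If $\rho(\alpha,\beta)\le\delta$, then $u_\beta$ is tuned to $\alpha$, and (8) gives
$$J(\alpha,u_\beta)\le\lambda(\beta)+2\varepsilon/3\le\lambda(\alpha)+\varepsilon.\qquad\square$$

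Let $\mathcal U(\varepsilon)$ be any family with this property. It may be enlarged, so in Model III it may have the product form used in [6]. A family with one member needs no adaptation, so assume that there are at least two.

Fix $\theta\in(0,1)$, an integer $N$, and a finite $\bar\delta$-net $\mathcal A(\bar\delta)$ of $\mathcal A$. To each $\alpha$ in the net assign any $u^\alpha\in\mathcal U(\varepsilon)$ with $J(\alpha,u^\alpha)\le\lambda(\alpha)+\varepsilon$. The adaptive control of [6] uses an arbitrary member of $\mathcal U(\varepsilon)$ until time $\tau_N$. At each time $\tau_{jN}$, $j\ge1$, it does the following.

i) It finds a maximizer $\hat\alpha_j$ of $L_{\tau_{jN}}$ over $\mathcal A(\bar\delta)$.

ii) It selects $u^{\hat\alpha_j}$ with probability $1-\theta$, and each other member of the family with probability $\theta/(|\mathcal U(\varepsilon)|-1)$.

iii) It applies the selected control on the block $[\tau_{jN},\tau_{(j+1)N})$.

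Let $q>0$ be the smaller of the two probabilities in ii). For Model II, formula (73) of [6] defines $\hat\alpha_j$ instead as a minimizer of $\int_0^{\tau_{jN}}|\zeta_s|^2ds$, with $\zeta$ given by (7) for $\beta=\alpha^0$. That expression involves the unknown parameter, but the theorem covers both definitions.

THEOREM 1. *Consider Model I, II, or III under the assumptions of section 1. Let $N\ge N_0$, and let $\bar\delta$ be so small that $\omega(\bar\delta)<q\kappa$. Then, for every $\alpha^0\in\mathcal A$ and every initial law, the adaptive control satisfies*
$$I\le\lambda(\alpha^0)+3\varepsilon+R\,\theta\operatorname{osc}c\qquad\text{a.s.} \tag{10}$$
*In particular,*
$$I\le\lambda(\alpha^0)+6\varepsilon\qquad\text{a.s.}$$
*if $\theta\le\varepsilon/\|c\|$ in Model I, or if $\theta\le\varepsilon/(R\|c\|)$ in Models II and III. Here $6\varepsilon$ can be replaced by $5\varepsilon$, and by $4\varepsilon$ when $c\ge0$.*

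*Proof.* Let $\mathcal F_j$ be the history up to $\tau_{jN}$, excluding the random selection made at that time. Let $q_j(u)\ge q$ be the conditional probability of selecting $u$, and put $x_j=X_{\tau_{jN}}$.

The estimate minimizes $\Lambda_j(\alpha)=L_{\tau_{jN}}(\alpha^0)-L_{\tau_{jN}}(\alpha)$ over the net. For $j\ge1$ the increments of $\Lambda_j(\alpha)$ have bounded second moments by Proposition 3, and
$$E[\Lambda_{j+1}(\alpha)-\Lambda_j(\alpha)\mid\mathcal F_j]=\sum_{u\in\mathcal U(\varepsilon)}q_j(u)\,D_N(x_j,u;\alpha^0,\alpha). \tag{11}$$
By (7), the same two properties hold for $\Lambda_j(\alpha)=\frac12\int_0^{\tau_{jN}}|\zeta_s|^2ds$. Nothing else about $\Lambda_j$ is used.

Call a net point $\alpha$ *distinguishable* if there is a $u\in\mathcal U(\varepsilon)$ such that $D_N(x,u;\alpha^0,\alpha)>\kappa N$ for all $x\in S$. For such a point, (11) is at least $q\kappa N$, since all its terms are nonnegative. For a net point $\bar\alpha$ within $\bar\delta$ of $\alpha^0$, it is at most $N\omega(\bar\delta)$. By Lemma 1,
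$$\liminf_{j\to\infty}\frac{\Lambda_j(\alpha)-\Lambda_j(\bar\alpha)}j\ge N\big(q\kappa-\omega(\bar\delta)\big)>0\qquad\text{a.s.}$$
The net is finite. So, almost surely, $\hat\alpha_j$ is not distinguishable for all large $j$.

If a net point $\alpha$ is not distinguishable, Proposition 4 applies with $\beta=\alpha^0$ to every member of $\mathcal U(\varepsilon)$. Let $u^*$ be a member that is tuned to $\alpha^0$ and has $J(\alpha^0,u^*)\le\lambda(\alpha^0)+\varepsilon$. Using (8) for $u^\alpha$ and (9) for $u^*$,
$$J(\alpha^0,u^\alpha)\le\lambda(\alpha)+\frac{4\varepsilon}3\le J(\alpha^0,u^*)+\frac{5\varepsilon}3\le\lambda(\alpha^0)+\frac{8\varepsilon}3=:\ell .$$

Let $\xi_j$ be the cost of block $j$ minus $\ell$ times its duration. These variables have bounded second moments. By (3),
$$E[\xi_j\mid\mathcal F_j]\le B+\sum_uq_j(u)\big(J(\alpha^0,u)-\ell\big)E_{x_j}^{\alpha^0,u}\tau_N .$$
For large $j$ the term with $u=u^{\hat\alpha_j}$ is nonpositive, and the other terms add up to at most $\theta NM_1\operatorname{osc}c$. Lemma 1 therefore gives
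$$C(\tau_{jN})-\ell\,\tau_{jN}\le j\,(B+\theta NM_1\operatorname{osc}c)+o(j)\qquad\text{a.s.}$$
Divide by $\tau_{jN}$ and use (2) to obtain
$$I\le\ell+\frac B{NM_2}+R\,\theta\operatorname{osc}c .$$
Since $B/(NM_2)\le\varepsilon/3$, this is (10). The remaining assertions follow because $R=1$ in Model I, $\operatorname{osc}c\le2\|c\|$, and $\operatorname{osc}c\le\|c\|$ when $c\ge0$. □

The conditions on $N$ and $\bar\delta$ are independent of each other and of $\alpha^0$. For the original choice $\theta=\varepsilon/\|c\|$ and $c\ge0$, the excess cost in (10) is at most $(3+R)\varepsilon$. So the printed bound is valid in Models II and III if $c\ge0$ and $R\le3$.

**5. The probability of exploration.** The number $\theta$ is the proportion of blocks spent exploring. The proportion of time can be much larger, because the length of a block depends on the control. In the display following (105) in [6], the blocks are averaged with equal weights. The two examples below show that the resulting bound can fail for every choice of the finite family, the net, and $N$.

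In both examples $\mathcal A=U=\{0,1\}$, the cost $c$ is an indicator function, and $\theta=\varepsilon=1/20$, as prescribed in [6]. Suppose that under $\alpha^0$ the following hold from every starting point in $S$.

a) Under every control, the mean time per cycle spent in $\{c=0\}$ is at most $t_0$.

b) At least half of the controls in $\mathcal U(\varepsilon)$ have mean cost per cycle at least $H$.

Each block uses one of the controls in b) with conditional probability at least $\theta/2=1/40$. By Lemma 1, the first $j$ blocks cost at least $jNH/40-o(j)$ and spend time at most $jNt_0+o(j)$ in $\{c=0\}$. Hence, whatever the estimates are,
$$I\ge\frac H{H+40\,t_0}\qquad\text{a.s.} \tag{12}$$

*Example* 1 (Model III). Let $E=[0,1]\cup[2,3]$, $\Gamma=\Gamma_1=[0,1]$, $r\equiv1$, and $c=1_{[2,3]}$. Let $\tilde{\mathcal U}$ consist of the two constant maps. If $v=\alpha$, put $p=1/2$. If $v\ne\alpha$, put $p=1/1000$ for $y\in[0,1]$ and $p=999/1000$ for $y\in[2,3]$.

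Condition (A) holds because $p$ is constant in $y$ on $\Gamma^c$. Conditions (A1) and (A2) of [6] hold because $r$ is constant and $\Gamma^c$ is closed. The optimal cost is $1/2$ for both parameters.

For any finite family there is a value of $\alpha^0$ for which at least half of the members use the action $v\ne\alpha^0$. Then a) and b) hold with $t_0=2$ and $H=1000$, and (12) gives
$$I>0.92>0.8=\lambda(\alpha^0)+6\varepsilon .$$

*Example* 2 (Model II). Let $n=1$, $f=0$, $\sigma=1$, $r_1=1$, $r_2=2$, $c=1_{[3,\infty)}$, and
$$h(x,\alpha,v)=-\operatorname{sgn}x+K\,1_{[3,4]}(x)\,1_{\{v\ne\alpha\}},\qquad K>0.$$
The recurrence assumptions hold because the drift is bounded and equals $-\operatorname{sgn}x$ for $|x|>4$. The control $u\equiv\alpha$ has stationary density $e^{-2|x|}$, so $\lambda(\alpha)\le e^{-6}/2$.

A cycle reaches $\Gamma_2$ at the point $2$ with a probability bounded below independently of $K,\alpha,u$. Only the subsequent return to $1$ depends on $K,\alpha,u$. If $s$ is the scale function, the mean occupation density of this return at $y>1$ is
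$$\frac{2\,(s(y\wedge2)-s(1))}{s'(y)},\qquad \frac1{s'(y)}=\exp\Big(2\int_0^yh(x,\alpha,u(x))\,dx\Big).$$
For $y\le3$ this does not depend on $K,\alpha,u$, so a) holds with $t_0$ independent of $K$. For $y\ge4$,
$$1/s'(y)=\exp\big(-2y+2K\,|\{x\in[3,4]:u(x)\ne\alpha\}|\big).$$
For each $u$ the last set has measure at least $1/2$ for one of the two parameters. So for every finite family there is an $\alpha^0$ for which b) holds with $H$ equal to a fixed positive multiple of $e^K$. For large $K$, (12) gives $I>1/2>\lambda(\alpha^0)+6\varepsilon$.

In both examples the ratio $R$ is large, and the choice $\theta=\varepsilon/(R\|c\|)$ of Theorem 1 restores the bound.
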